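# Sharp bounds on the cost of being Bayesian

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent observes a process with finitely many outcomes and knows only that its law belongs to a set $\mathcal C$. We determine how much he must lose, against a given arbitrary rule, if he holds one prior on $\mathcal C$ at all horizons. In relative entropy, a suitable prior loses at most one nat when $\mathcal C$ is weakly closed, and this constant is optimal. For arbitrary $\mathcal C$ the loss can be made to grow arbitrarily slowly, and the rule's average prediction error can be matched up to a factor $2$ and an additive term $(1+o(1))\sqrt{\ln\ln n/(2n)}$. Both are optimal over all outcome sets and models, among priors that exclude no possible history. In repeated decision problems where actions do not affect outcomes, some Bayes-optimal strategy loses $O(\sqrt{n\ln\ln n})$ in total payoff, with a leading constant that is attained in matching pennies. The payoff loss can be kept bounded, for all closed models and all rules, exactly when the value function is no more convex than a multiple of negative entropy.

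*AMS Classification:* 62C07; 62C10; 62B10; 91A26

*Keywords:* Bayesian learning; Merging; Complete class theorem; Repeated decision problem; Entropy

## 1. Introduction

An agent faces a process whose law $P$ is known to lie in a set $\mathcal C$, his model. If he is Bayesian, he puts a prior on $\mathcal C$, and predicts and acts according to the resulting law $Q$. Gossner and Tomala (2008) bound his prediction errors and payoff losses over the first $n$ stages by functions of the relative entropy $d(P_n\|Q_n)$. Their benchmark is an agent who knows $P$. Part of the cost they measure is therefore due to ignorance of $P$, and part may be due to learning by Bayes' rule.

This paper measures the second part. We fix a rival, which may be any belief or any strategy, and look for a prior on $\mathcal C$ that does almost as well under every $P\in\mathcal C$ and at every horizon. For a single horizon this is the subject of the complete class theorem (Wald, 1950) and of minimax and projection theorems for relative entropy (Haussler, 1997; Grünwald et al., 2024). The priors given by these results depend on the horizon, whereas a Bayesian has only one prior.

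The closest earlier work is by Ryabko. He showed that if some belief $R$ satisfies $d(P_n\|R_n)=o(n)$ for all $P\in\mathcal C$, then so does a countable mixture of elements of $\mathcal C$ (Ryabko, 2010). He later proved that every $R$ is matched by such a mixture up to an excess entropy $O(\ln n)$, gave a model in which the excess tends to infinity for every prior, and left open the gap between these bounds (Ryabko, 2019, 2020). We know of no comparable bounds for variational distance or for general payoffs.

Section 3 closes the gap. If $\mathcal C$ is weakly closed, some prior satisfies
$$d(P_n\|Q_n)\le d(P_n\|R_n)+1\qquad\text{for all }P\in\mathcal C\text{ and all }n,$$
and no smaller constant works for all closed models. For arbitrary $\mathcal C$, the excess can be made to grow as slowly as one wishes (Theorem 5).

Section 4 treats the speed of merging. For every model and every $R$, some prior has an expected average prediction error at most twice that of $R$, plus $(1+o(1))\sqrt{\ln\ln n/(2n)}$ (Theorem 9). For priors that exclude no possible history, neither term can be improved in general.

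Section 5 treats repeated decision problems in which actions do not affect outcomes. Every strategy is matched by a Bayes-optimal strategy up to $O(\sqrt{n\ln\ln n})$ in total payoff, and our leading constant is attained in matching pennies (Theorem 13). The iterated logarithm is thus unavoidable even for expected payoffs. We also characterize the problems in which the loss can be kept bounded on all closed models (Theorem 16).

All upper bounds come from Theorem 3, which turns a bound that a Bayesian expects to hold under his own belief into one that holds under each law of the model. Its proof lets adversaries choose the prior and takes an equilibrium. Fixed-point and minimax arguments have long been used to produce forecasts that pass tests on all sequences (Levin, 1976; Sandroni, 2003; Vovk et al., 2005). Here the forecasts must come from a single prior on a prescribed model.

Throughout, the outcome set is finite. The prior depends on the rival, although one prior can serve countably many rivals and problems (Remark 18). We prove that it exists and give no algorithm for it.

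## 2. Preliminaries

Let $X$ be a finite set, $\Omega=X^\infty$, and $H$ the set of finite histories. For $\omega=(x_1,x_2,\dots)$ write $\omega_n=(x_1,\dots,x_n)$. If $P\in\Delta(\Omega)$, then $P(w)$ is the probability that the sequence begins with $w$, and $P_n$ is the law of $\omega_n$. The law of the next outcome is $P(\cdot|w)$, fixed arbitrarily when $P(w)=0$. We give $\Delta(\Omega)$ the weak topology, that of convergence of every $P(w)$. It is compact and metrizable.

For probabilities $p,q$ on a finite set, let $\|p-q\|=\frac12\sum_x|p(x)-q(x)|$ and $d(p\|q)=\sum_xp(x)\ln(p(x)/q(x))$. The prediction errors of a belief $Q$ under the law $P$ are
$$e_t(P,Q)=\|P(\cdot|\omega_{t-1})-Q(\cdot|\omega_{t-1})\|,\qquad \bar e_n=\frac1n\sum_{t=1}^ne_t,\qquad E_n=\mathbf E_P\,\bar e_n .$$
Proposition 4 of Gossner and Tomala (2008) states that
$$E_n(P,Q)\le\sqrt{d(P_n\|Q_n)/(2n)}. \tag{1}$$

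A *model* is any nonempty set $\mathcal C\subset\Delta(\Omega)$. Its *possible histories* form the set $H_{\mathcal C}=\{w:P(w)>0\text{ for some }P\in\mathcal C\}$.

**Definition 1.** A belief $Q$ is *Bayesian* if $Q=\int P\,\mu(dP)$ for a Borel probability $\mu$ carried by $\mathcal C$. It is *discrete* if $\mu$ can be taken to be carried by a countable subset of $\mathcal C$. It is *cautious* if $Q(w)>0$ for all $w\in H_{\mathcal C}$.

For a cautious belief, Bayes' rule determines the prediction at every history that can occur.

A *decision problem* consists of a compact action set $A$ and a continuous payoff $\pi:A\times X\to\mathbb R$. We allow mixed actions and average payoffs over the agent's own lottery. The problem is then described by the compact convex set
$$U=\operatorname{conv}\{\pi(a,\cdot):a\in A\}\subset\mathbb R^X,$$
and its value function is $v(p)=\max_{u\in U}\langle u,p\rangle$. A *strategy* is a map $g:H\to U$. It is *$Q$-optimal* if, for every $w$, the vector $g(w)$ maximizes $\sum_xQ(wx)u(x)$ over $u\in U$.

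We use three classical facts.

- **Ville (1939).** A nonnegative supermartingale with $M_0\le1$ satisfies $\Pr(\sup_nM_n\ge e^s)\le e^{-s}$.
- **Hoeffding (1963).** If $\mathbf E\xi\le0$ and $\xi$ takes values in an interval of length $2\sigma$, then $\mathbf Ee^{\eta\xi}\le e^{\eta^2\sigma^2/2}$ for $\eta>0$.
- **Fan (1952), Glicksberg (1952).** A correspondence with closed graph and nonempty convex values, from a nonempty compact convex subset of a locally convex Hausdorff space to itself, has a fixed point.

## 3. Subjective bounds, objective bounds and relative entropy

Fix a model $\mathcal C$ and a countable, possibly empty, family of decision problems. Let $G$ be the set of lists $g$ containing one strategy for each problem. It is compact, convex and metrizable in the product topology. A list is $Q$-optimal if each of its strategies is. Let $B$ be the set of $Q\in\Delta(\Omega)$ that are positive exactly on $H_{\mathcal C}$.

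**Definition 2.** A *test* is a family of continuous functions $M_w:B\times G\to[0,\infty)$, indexed by $w\in H_{\mathcal C}$, with the following property. Whenever $g$ is $Q$-optimal, the process $M_n=M_{\omega_n}(Q,g)$ is a $Q$-supermartingale with $M_0\le1$.

By Ville's inequality, the agent's own expectation of $\sup_n(\ln M_n)^+$ is at most $1$. The next theorem finds a prior for which nearly the same bound holds under every law in the model.

**Theorem 3.** *Let $M$ be a test and $\varepsilon>0$.*

1. *For every sequence $\gamma(n)\ge0$ tending to infinity, there are a cautious discrete Bayesian belief $Q$ and a $Q$-optimal $g$ such that*
$$\mathbf E_P\sup_{n\ge0}\big(\ln M_n-\gamma(n)\big)^+\le1+\varepsilon\qquad\text{for all }P\in\mathcal C. \tag{2}$$
2. *If $\mathcal C$ is closed, then (2) holds with $\gamma=0$ for some cautious Bayesian belief $Q$ and some $Q$-optimal $g$.*

**Proof.** (1) For each $w\in H_{\mathcal C}$ choose an element of $\mathcal C$ that gives $w$ positive probability, and let $Q^0$ be a mixture of these laws with positive weights. Take $\delta\in(0,1)$ with $1/(1-\delta)+3\delta/2\le1+\varepsilon$. Set
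$$\lambda_0=\delta/2,\qquad\lambda_1=1-\delta,\qquad\lambda_j=\delta2^{-j}\quad(j\ge2),$$
so that $\sum_j\lambda_j=1$. The set
$$B_0=\{Q:\ Q(w)\ge\lambda_0Q^0(w)\text{ for all }w,\ \ Q(w)=0\text{ for }w\notin H_{\mathcal C}\}$$
is a compact subset of $B$.

Put $c_1=0$, and for $j\ge2$ define $c_j$ by $e^{-c_j}=\delta2^{-j}\lambda_j$. Choose $N_1<N_2<\cdots$ such that $\gamma(n)\ge c_{j+1}$ for $n>N_j$, and let
$$Z_j=\max_{n\le N_j}(\ln M_n-c_j)^+ .$$
Distinguishing the cases $n\le N_1$ and $N_{j-1}<n\le N_j$ gives
$$\sup_n(\ln M_n-\gamma(n))^+\le\sum_{j\ge1}Z_j. \tag{3}$$

The variable $Z_j$ depends on the first $N_j$ outcomes. It is continuous in $(Q,g)$, hence bounded on $B_0\times G$. The marginals $\{P_{N_j}:P\in\mathcal C\}$ lie in a finite-dimensional simplex, so they form a totally bounded set. There is therefore a finite $\mathcal C_j\subset\mathcal C$ such that
$$\sup_{P\in\mathcal C}\mathbf E_PZ_j\le\max_{P\in\mathcal C_j}\mathbf E_PZ_j+\delta2^{-j}\qquad\text{on }B_0\times G. \tag{4}$$

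We now let an adversary $j$ control the share $\lambda_j$ of the prior. For $m=(m_j)_{j\ge1}\in\prod_j\Delta(\mathcal C_j)$, put
$$Q^j=\sum_{P\in\mathcal C_j}m_j(P)P,\qquad Q(m)=\lambda_0Q^0+\sum_{j\ge1}\lambda_jQ^j .$$
The map $m\mapsto Q(m)$ is continuous and takes values in $B_0$. Associate with $(m,g)$ the set of pairs $(m',g')$ such that:

- $g'$ is $Q(m)$-optimal;
- for every $j$, the measure $m'_j$ is carried by the maximizers of $P\mapsto\mathbf E_PZ_j(Q(m),g)$ over $\mathcal C_j$.

Each condition maximizes a linear function whose coefficients are continuous in $(m,g)$. The correspondence thus has a closed graph and nonempty convex values. Let $(m,g)$ be a fixed point and $Q=Q(m)$. This belief is Bayesian, discrete and cautious, and $g$ is $Q$-optimal.

Ville's inequality gives $\mathbf E_QZ_j\le\int_0^\infty e^{-c_j-s}\,ds=e^{-c_j}$. Since $Z_j\ge0$ and $Q\ge\lambda_jQ^j$,
$$\max_{P\in\mathcal C_j}\mathbf E_PZ_j=\mathbf E_{Q^j}Z_j\le\frac{\mathbf E_QZ_j}{\lambda_j}\le\frac{e^{-c_j}}{\lambda_j}.$$
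By (3) and (4), the left side of (2) is at most $1/(1-\delta)+\delta/2+\delta\le1+\varepsilon$.

(2) Apply the construction with $\gamma(n)=(n-N)^+$, keeping $Q^0$ and $\delta$ fixed as $N$ varies. This gives pairs $(Q^{(N)},g^{(N)})\in B_0\times G$ and priors $\mu^{(N)}$ on the compact set $\mathcal C$. Pass to a subsequence along which all three converge. The limit $Q$ is Bayesian and belongs to $B_0$, and the limit $g$ is $Q$-optimal.

For fixed $P$ and $n_0$, the inequality $\mathbf E_P\max_{n\le n_0}(\ln M_n)^+\le1+\varepsilon$ holds for all $N\ge n_0$. By continuity it holds at $(Q,g)$. Monotone convergence in $n_0$ completes the proof. □

We shall often use this theorem through the method of mixtures (Robbins, 1970).

**Corollary 4.** *There is a universal sequence $\psi_n\sim\sqrt{2n\ln\ln n}$ with the following property. Let $\sigma>0$, and let $S_w:B\times G\to\mathbb R$, $w\in H_{\mathcal C}$, be continuous with $S_\emptyset=0$. Suppose that, whenever $g$ is $Q$-optimal, each increment $x\mapsto S_{wx}-S_w$ has nonpositive mean under $Q(\cdot|w)$ and takes values in an interval of length $2\sigma$. Then there are a cautious discrete Bayesian $Q$ and a $Q$-optimal $g$ such that, for all $P\in\mathcal C$, the process $S_n=S_{\omega_n}(Q,g)$ satisfies*
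$$\mathbf E_PS_n\le\sigma\psi_n\ \text{ for all }n\ge1,\qquad\limsup_nS_n/\psi_n\le\sigma\quad P\text{-a.s.}$$

**Proof.** By scaling, assume $\sigma=1$. For $k\ge1$ let $\eta_k=\exp(-k/\ln(k+1))$. Let $a_k$ be proportional to $1/(k\ln^2(k+1))$, with $\sum_ka_k=1$. Define
$$M_n=\sum_ka_k\exp\big(\eta_kS_n-n\eta_k^2/2\big).$$
This is a continuous function of $S_n$, and Hoeffding's inequality shows that it is a test.

Apply Theorem 3(1) with $\varepsilon=1$ and $\gamma(n)=\sqrt{\ln\ln(n+3)}$. Let $Y$ be the supremum in (2), so that $\mathbf E_PY\le2$. Keeping one term of $M_n$ gives, for every $k$,
$$S_n\le\frac{n\eta_k}2+\frac{\ln(1/a_k)+\gamma(n)+Y}{\eta_k}. \tag{5}$$

For $n\ge16$, let $k(n)$ be the first $k$ with $\eta_k\le\sqrt{2\ln\ln n/n}$. For smaller $n$, let $k(n)=1$. The sequence $\eta_k$ decreases to $0$ and $\eta_{k+1}/\eta_k\to1$, so $\eta_{k(n)}\sim\sqrt{2\ln\ln n/n}$. Moreover $k(n)/\ln k(n)\sim\frac12\ln n$, whence $\ln(1/a_{k(n)})\sim\ln\ln n$.

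Let $\psi_n$ be the right side of (5) with $k=k(n)$ and with $Y$ replaced by $2$. Then $\psi_n\sim\sqrt{2n\ln\ln n}$ and $S_n\le\psi_n+(Y-2)/\eta_{k(n)}$. Both conclusions follow, since $Y$ is almost surely finite and $1/\eta_{k(n)}=o(\psi_n)$. □

The first application is to relative entropy.

**Theorem 5.** *Let $\mathcal C$ be a model and $R$ any belief.*

1. *If $\mathcal C$ is closed, there is a Bayesian belief $Q$ such that, for all $P\in\mathcal C$ and all $n$,*
$$d(P_n\|Q_n)\le d(P_n\|R_n)+1 .$$
*In fact $\mathbf E_P\sup_n\ln\big(R(\omega_n)/Q(\omega_n)\big)\le1$, where the ratio is read as $0$ when $R(\omega_n)=0$.*
2. *For arbitrary $\mathcal C$, every $\varepsilon>0$ and every $\gamma(n)\ge0$ tending to infinity, there is a cautious discrete Bayesian belief $Q$ such that, for all $P\in\mathcal C$ and all $n$,*
$$d(P_n\|Q_n)\le d(P_n\|R_n)+1+\varepsilon+\gamma(n).$$

**Proof.** The family $M_w=R(w)/Q(w)$ is a test. There is nothing to prove about $d(P_n\|Q_n)$ if $d(P_n\|R_n)=\infty$. Otherwise
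$$d(P_n\|Q_n)-d(P_n\|R_n)=\mathbf E_P\ln M_n .$$
Part (2) therefore follows from Theorem 3(1).

For part (1), apply Theorem 3(2) with $\varepsilon=1/i$, and let $i\to\infty$ along a subsequence on which the priors converge. The limit belief $Q$ is Bayesian. Each map $Q\mapsto(\ln(R(w)/Q(w)))^+$ is continuous from $\Delta(\Omega)$ to $[0,\infty]$. Hence $\mathbf E_P\max_{n\le n_0}(\ln M_n)^+\le1$ at the limit, for all $P\in\mathcal C$ and $n_0$. Let $n_0\to\infty$. □

**Example 6** *(One nat is optimal).* Let $X=\{0,1\}$, let $m,L\ge1$ be integers, and put $I=\{m,\dots,m+L-1\}$. For $n\in I$ and $1\le\ell\le m$, let $w(n,\ell)=0^{n-\ell}1^\ell$. Let $P^n$ be uniform on the $m$ sequences $w(n,\ell)0^\infty$. Thus $P^n$ produces one run of ones, of random length, ending at stage $n$. The model $\mathcal C=\{P^n:n\in I\}$ is finite.

Let $R$ be uniform on the sequences $0^s1^\infty$ with $0\le s\le L+m-2$. Then $R(w(n,\ell))=1/(L+m-1)$.

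We have $P^{n'}(w(n,\ell))=1/m$ if $n\le n'\le n+m-\ell$, and this probability is zero otherwise. Every Bayesian $Q$ therefore satisfies
$$\sum_{n\in I}Q(w(n,\ell))\le\frac{m-\ell+1}m .$$
By concavity of the logarithm,
$$
\begin{aligned}
\frac1L\sum_{n\in I}\big[d(P^n_n\|Q_n)-d(P^n_n\|R_n)\big]
&=\frac1{Lm}\sum_{\ell=1}^m\sum_{n\in I}\ln\frac{R(w(n,\ell))}{Q(w(n,\ell))}\\
&\ge\ln\frac L{L+m-1}+\ln\frac m{(m!)^{1/m}} .
\end{aligned}
$$
With $L=m^2$, the right side tends to $1$ as $m\to\infty$. The constant in Theorem 5(1) cannot be lowered, even for finite models with two outcomes.

**Example 7** *(Closedness cannot be dropped; Ryabko, 2019).* Let $\mathcal C$ consist of the Dirac masses on binary sequences that are eventually zero, and let $R$ be the law of a fair coin. Given a Bayesian $Q$ and $\delta>0$, choose a finite set $F$ of sequences with $Q(F)\ge1-\delta$.

Once $2^n\ge2|F|$, at least half of the histories of length $n$ begin no element of $F$. One of them, say $w$, has $Q(w)\le\delta2^{1-n}$. Under the Dirac mass on $w0^\infty$, the excess entropy at stage $n$ is at least $\ln(1/(2\delta))$. So the worst-case excess tends to infinity for every prior, and Theorem 5(2) is best possible.

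**Example 8** *(Stationary beliefs).* The stationary laws form a closed convex model. Hence for every belief $R$ there is a *stationary* belief $Q$ with $d(P_n\|Q_n)\le d(P_n\|R_n)+1$ for all stationary $P$ and all $n$. By (1), this belief also satisfies
$$E_n(P,Q)\le\sqrt{(d(P_n\|R_n)+1)/(2n)} .$$

## 4. Applications to the speed of merging

A belief $Q$ merges almost weakly to $P$ if $\bar e_n(P,Q)\to0$ $P$-a.s., and does so on average if $E_n(P,Q)\to0$ (Lehrer and Smorodinsky, 1996; Gossner and Tomala, 2008). A rival can have small prediction errors and infinite relative entropy, so Theorem 5 does not compare speeds of merging. A different test does.

**Theorem 9.** *For every model $\mathcal C$ and every belief $R$, there is a cautious discrete Bayesian belief $Q$ such that, for all $P\in\mathcal C$:*

1. *for all $n\ge1$,*
$$E_n(P,Q)\le2E_n(P,R)+\frac{\psi_n+2}{2n},\qquad\text{where}\quad\frac{\psi_n+2}{2n}\sim\sqrt{\frac{\ln\ln n}{2n}};$$
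2. *$\bar e_n(P,Q)\le2\bar e_n(P,R)+O\big(\sqrt{\ln\ln n/n}\big)$, $P$-a.s.*

*In particular, if $R$ merges almost weakly to some $P\in\mathcal C$, or does so on average, then so does $Q$.*

The proof keeps $Q$ about as close to $R$ as $P$ is. This route to a factor $2$ comes from hypothesis selection (Bousquet et al., 2019; see Kale et al., 2026, for a sequential form).

**Proof.** Write $p_t,q_t,r_t$ for the predictions of $P,Q,R$ at stage $t$. Put $\delta_t=2^{-t}/|X|$ and
$$\varphi_t(x)=\min\big\{1,\ (q_t(x)-r_t(x))^+/\delta_t\big\}.$$
This function depends continuously on $Q\in B$, and
$$\|q_t-r_t\|\le\langle\varphi_t,q_t-r_t\rangle+2^{-t}.$$
Define
$$S_n=\sum_{t=1}^n\big(\langle\varphi_t,q_t\rangle-\varphi_t(x_t)\big).$$
It does not involve $P$, and it satisfies the hypotheses of Corollary 4 with $\sigma=1/2$. Let $Q$ be the belief given by that corollary.

Fix $P\in\mathcal C$. The process $W_n=\sum_{t\le n}(\varphi_t(x_t)-\langle\varphi_t,p_t\rangle)$ is a $P$-martingale with bounded increments. Since $0\le\varphi_t\le1$, we have $\langle\varphi_t,p_t-r_t\rangle\le\|p_t-r_t\|$. Therefore
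$$\sum_{t\le n}\|q_t-r_t\|\le1+S_n+W_n+\sum_{t\le n}\|p_t-r_t\| .$$
The triangle inequality yields
$$n\bar e_n(P,Q)\le2n\bar e_n(P,R)+1+S_n+W_n .$$
Taking expectations proves (1). Part (2) follows from Corollary 4 and the law of the iterated logarithm for martingales with bounded increments. □

**Example 10** *(The factor 2 is optimal).* Let $X=\{1,\dots,J\}\times\{0,1\}$, and let $r$ be uniform on the points $(i,0)$. Obtain $p^j$ from $r$ by moving the mass at $(j,0)$ to $(j,1)$. Let $\mathcal C$ be the closed set of all product laws $\bigotimes_tp^{j_t}$, and let $R$ be i.i.d. with law $r$. Then $E_n(P,R)=1/J$ for all $P\in\mathcal C$.

At a possible history, a cautious Bayesian predicts some mixture $q=\sum_j\alpha_jp^j$, and $\|p^j-q\|=2(1-\alpha_j)/J$. Averaging over independent uniform indices $j_t$ gives
$$\sup_{P\in\mathcal C}E_n(P,Q)\ge\frac2J\Big(1-\frac1J\Big)\qquad\text{for all }n .$$
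No factor below $2$ is valid for all outcome sets.

The remaining lower bounds use one family of models. Divide the stages into consecutive blocks, where block $k$ has length $T_k$ and ends at stage $n_k$. Let $p_k,q_k\in\Delta(X)$ have full support. Under $P^\infty$, outcomes are independent with law $q_k$ in block $k$. The law $P^k$ is the same, except that it uses $p_k$ in block $k$.

We call $\mathcal C=\{P^k:k<\infty\}\cup\{P^\infty\}$ a *block model*. It is countable and closed, and all its Bayesian beliefs are cautious. Set
$$\Lambda_k=\max_{n_{k-1}\le t\le n_k}\frac{P^k(\omega_t)}{P^\infty(\omega_t)} .$$

**Lemma 11.** *Let $Q$ be a Bayesian belief in a block model, with prior weights $\mu_k$. There is $c>0$ such that, for every $k$, each prediction of $Q$ in block $k$ has the form*
$$q_k+\lambda(p_k-q_k),\qquad0\le\lambda\le\mu_k\Lambda_k/c .$$

**Proof.** In block $k$, every law other than $P^k$ predicts $q_k$. So the prediction after $w$ has the stated form, with $\lambda=\mu_kP^k(w)/Q(w)$. Choose $j\le\infty$ with $\mu_j>0$. The laws $P^j$ and $P^\infty$ differ in at most one finite block, where both have full support. Hence $Q(w)\ge\mu_jP^j(w)\ge cP^\infty(w)$ for some $c>0$ and all $w$. □

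**Example 12** *(The iterated logarithm is optimal).* Let $X=\{0,1\}$, and identify a probability with its mass on $1$. Number the blocks from $k=3$, and set
$$T_k=k!,\qquad c_k=\ln k-(\ln k)^{2/3},\qquad b_k=\sqrt{\frac{c_k}{2T_k}},$$
$$p_k=\frac12+b_k,\qquad q_k=\frac12-\frac{b_k}{\ln k}.$$
Then $n_k\sim T_k$ and $\ln\ln n_k\sim\ln k$, so
$$b_kT_k\sim\sqrt{\tfrac12n_k\ln\ln n_k},\qquad\sum_{j<k}b_jT_j=o(b_kT_k). \tag{6}$$

Under $P^k$, the log-likelihood ratio of $P^k$ to $P^\infty$ is a random walk during block $k$. Its steps have positive mean and variance $O(b_k^2)$. Its total mean is
$$T_kd(p_k\|q_k)=2T_kb_k^2\Big(1+\frac1{\ln k}\Big)^2(1+O(b_k))=c_k+O(1),$$
and its total variance is $O(\ln k)$. By Kolmogorov's maximal inequality,
$$P^k\Big(\ln\Lambda_k\le\ln k-\tfrac12(\ln k)^{2/3}\Big)\to1 .$$

Let $Q$ be any Bayesian belief. Its weights are summable, so $\mu_k\le1/k$ for infinitely many $k$. For these $k$, on the event just displayed, Lemma 11 gives $\lambda\le c^{-1}\exp(-\frac12(\ln k)^{2/3})$. This is eventually smaller than $1/(1+\ln k)$, the value of $\lambda$ at which the prediction equals $1/2$. Along an infinite set of indices $k$, we therefore have
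$$P^k\big(Q\text{ predicts less than }1/2\text{ throughout block }k\big)\to1. \tag{7}$$

Let $R$ predict $p_j$ in every block $j$. By (6) and (7), along these indices,
$$E_{n_k}(P^k,Q)\ge(1-o(1))\sqrt{\frac{\ln\ln n_k}{2n_k}},\qquad E_{n_k}(P^k,R)=o\bigg(\sqrt{\frac{\ln\ln n_k}{n_k}}\bigg).$$
The additive term in Theorem 9(1) is thus optimal, including its constant. It remains so if the factor $2$ is replaced by any larger number.

## 5. Bounds on the cost of being Bayesian

Fix a decision problem $U$. The total loss of a strategy $g$ against a rival strategy $f$ is
$$D_n(f,g)=\sum_{t=1}^n\big[f(\omega_{t-1})(x_t)-g(\omega_{t-1})(x_t)\big].$$
The cost of learning of a strategy is its expected average shortfall from a $P$-optimal strategy. Thus $\mathbf E_PD_n(f,g)/n$ is the amount by which the cost of learning of $g$ exceeds that of $f$.

### 5.1. General decision problems

Let $\sigma>0$ be such that, for all $u,u'\in U$, the coordinates of $u-u'$ lie in an interval of length $2\sigma$. In matching pennies, where $A=X=\{0,1\}$ and $\pi(a,x)=\mathbf 1_{\{a=x\}}$, one can take $\sigma=1$.

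**Theorem 13.**

1. *For every model $\mathcal C$ and every strategy $f$, there are a cautious discrete Bayesian belief $Q$ and a $Q$-optimal strategy $g$ such that, for all $P\in\mathcal C$,*
$$\mathbf E_PD_n(f,g)\le\sigma\psi_n\ \text{ for all }n\ge1,\qquad\limsup_n\frac{D_n(f,g)}{\sqrt{2n\ln\ln n}}\le\sigma\quad P\text{-a.s.}$$
2. *In matching pennies there are a countable closed model and a strategy $f$ such that, for every Bayesian $Q$ and every $Q$-optimal $g$,*
$$\limsup_n\ \sup_{P\in\mathcal C}\frac{\mathbf E_PD_n(f,g)}{\sqrt{2n\ln\ln n}}\ge1 .$$

**Proof.** (1) The loss $D_n(f,g)$ is continuous in $g$. When $g$ is $Q$-optimal, its increments have nonpositive conditional mean under $Q$. Apply Corollary 4.

(2) Use the model of Example 12, and let $f$ always play $1$. Under $P^k$, the conditional expected loss at a stage of an earlier block $j$ is at least $-2b_j$. In block $k$ it is nonnegative, and it equals $2b_k$ whenever $Q$ predicts less than $1/2$. By (6) and (7), for infinitely many $k$,
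$$\mathbf E_{P^k}D_{n_k}(f,g)\ge(2-o(1))b_kT_k=(1-o(1))\sqrt{2n_k\ln\ln n_k}.\qquad\square$$

**Remark 14.** As in the complete class theorem, the optimal strategy in part (1) is chosen together with the prior, and it may randomize at ties. This cannot be avoided. In matching pennies, let $\mathcal C$ contain all Dirac masses and let $f$ always randomize evenly. Every pure strategy then loses $n/2$ on some sequence.

### 5.2. Bounded cost in regular decision problems

Let $h(p)=\sum_xp(x)\ln p(x)$.

**Definition 15.** For $K>0$, the problem is *$K$-regular* if $Kh-v$ is convex on $\Delta(X)$. It is *regular* if it is $K$-regular for some $K$.

The second derivative of $h$ in a direction $z$ is $\sum_xz(x)^2/p(x)\ge(\sum_x|z(x)|)^2$. Hence the problems with bounded $v''$, studied in Theorem 20 of Gossner and Tomala (2008), are regular. Regularity is the curvature form of mixability in prediction with expert advice (Vovk, 1998; van Erven et al., 2012). Inequality (9) below is known there as the central condition (van Erven et al., 2015).

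**Theorem 16.**

1. *Suppose the problem is $K$-regular. For every closed model $\mathcal C$, every strategy $f$ and every $\varepsilon>0$, there are a cautious Bayesian $Q$ and a $Q$-optimal $g$ such that*
$$\mathbf E_P\sup_nD_n(f,g)\le K(1+\varepsilon)\qquad\text{for all }P\in\mathcal C .$$
*For an arbitrary model and any $\gamma(n)\ge0$ tending to infinity, the same holds with $D_n-K\gamma(n)$ in place of $D_n$, and with $Q$ discrete.*
2. *Suppose the problem is not regular. There are a countable closed model and a strategy $f$ such that, for every Bayesian $Q$ and every $Q$-optimal $g$,*
$$\sup_{P\in\mathcal C}\ \sup_n\ \mathbf E_PD_n(f,g)=\infty .$$

**Proof.** (1) Let $u$ be optimal at $q$, and let $p$ vanish wherever $q$ does. We first establish the one-stage entropy bound
$$v(p)-\langle u,p\rangle\le K\,d(p\|q). \tag{8}$$
The point $p_s=q+s(p-q)$ lies in $\Delta(X)$ for $s\in[-s_0,1]$, for some $s_0>0$. The function $F(s)=Kh(p_s)-v(p_s)$ is convex. It lies below $\tilde F(s)=Kh(p_s)-\langle u,p_s\rangle$, which is differentiable at $0$ and equals $F$ there. So $\tilde F'(0)$ is the subgradient of $F$ at $0$. The inequality $F(1)\ge F(0)+\tilde F'(0)$ is (8).

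Given $u'\in U$, take $p$ proportional to $q\exp((u'-u)/K)$. Since $\langle u',p\rangle\le v(p)$, inequality (8) gives
$$\ln\sum_xq(x)e^{(u'(x)-u(x))/K}=\frac{\langle u'-u,p\rangle}K-d(p\|q)\le0. \tag{9}$$
Thus $M_n=\exp(D_n(f,g)/K)$ is a test, and Theorem 3 applies.

(2) Fix $K>0$. The continuous function $Kh-v$ is not convex, so it exceeds its chord on some segment in the interior of the simplex. Let $m$ be the first point of the segment at which this excess is maximal. For every small nonzero $z$ parallel to the segment,
$$
\begin{aligned}
\ell&:=v(m+z)+v(m-z)-2v(m)\\
&>K\big[h(m+z)+h(m-z)-2h(m)\big]=K(1+o(1))\sum_x\frac{z(x)^2}{m(x)} .
\end{aligned}
$$
Put $p=m+2z$, $q=m-2z$ and $\chi=\sum_x(p(x)-q(x))^2/q(x)$. Then $\chi=(16+o(1))\sum_xz(x)^2/m(x)$. For $z$ small enough, $p$ and $q$ have full support, $0<\chi\le1$, and $\ell\ge K\chi/17$.

Suppose $u$ is optimal at $q+\lambda(p-q)$, where $0\le\lambda\le1/4$. The function $\Phi(s)=v(m+sz)-\langle u,m+sz\rangle$ is convex and nonnegative, and it vanishes at a point of $[-2,-1]$. It is therefore nondecreasing on $[-1,2]$. It follows that
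$$v(p)-\langle u,p\rangle=\Phi(2)\ge\Phi(1)+\Phi(-1)-2\Phi(0)=\ell. \tag{10}$$

We now build a block model by induction, starting with $n_0=0$. Let $b=\max_{u\in U,\,x\in X}|u(x)|$. For block $k$, perform the construction above with $K=68(k+2bn_{k-1})$, obtaining $p_k,q_k,\ell_k,\chi_k$. Set $T_k=\lfloor1/\chi_k\rfloor$. Then $T_k\ge1/(2\chi_k)$, so
$$T_k\ell_k\ge2(k+2bn_{k-1}).$$
Let $f$ play an action that is optimal at $p_k$ throughout block $k$.

Under $P^k$, the ratio $P^k(\omega_t)/P^\infty(\omega_t)$ is a submartingale. Its mean at the end of block $k$ is $(1+\chi_k)^{T_k}\le e$. Doob's inequality gives $P^k(\Lambda_k\ge y)\le e/y$.

Let $Q$ be Bayesian. By Lemma 11, the $P^k$-probability that $\lambda$ exceeds $1/4$ at some stage of block $k$ is at most $4e\mu_k/c$. This is below $1/2$ for all large $k$.

Under $P^k$, the conditional expected loss of a $Q$-optimal $g$ is nonnegative at every stage of block $k$. By (10), it is at least $\ell_k$ whenever $\lambda\le1/4$. Each earlier stage contributes at least $-2b$. Hence, for all large $k$,
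$$\mathbf E_{P^k}D_{n_k}(f,g)\ge\tfrac12T_k\ell_k-2bn_{k-1}\ge k.\qquad\square$$

### 5.3. Discounting and several decision problems

For $0<\delta<1$, define the discounted loss
$$D^\delta(f,g)=\sum_{t\ge1}(1-\delta)\delta^{t-1}\big[f(\omega_{t-1})(x_t)-g(\omega_{t-1})(x_t)\big].$$
Because the priors above do not depend on the horizon, they serve all discount factors at once.

**Proposition 17.**

1. *The pair $(Q,g)$ of Theorem 13(1) satisfies, as $\delta\to1$,*
$$\sup_{P\in\mathcal C}\mathbf E_PD^\delta(f,g)\le(\sigma+o(1))\sqrt{2(1-\delta)\ln\ln\tfrac1{1-\delta}} .$$
2. *For a $K$-regular problem and a closed model, the pair of Theorem 16(1) satisfies $\mathbf E_PD^\delta(f,g)\le K(1+\varepsilon)(1-\delta)$ for all $P\in\mathcal C$ and all $\delta$.*

**Proof.** Summation by parts gives $D^\delta=(1-\delta)\sum_n(1-\delta)\delta^{n-1}D_n$, which proves (2).

For (1), choose a concave function $\phi$ on $[0,\infty)$ that equals $\sqrt{2x\ln\ln x}$ for large $x$. For every $\eta>0$ there is $C_\eta$ such that $\psi_n\le(1+\eta)\phi(n)+C_\eta$ for all $n$. Apply Jensen's inequality to the weights $(1-\delta)\delta^{n-1}$, whose mean is $1/(1-\delta)$. □

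**Remark 18** *(One prior for countably many tasks).* Let $M^1,M^2,\dots$ be tests, and let $\alpha_i>0$ sum to one. When $g$ is $Q$-optimal, the supermartingale property gives $M^i_w\le1/Q(w)$. Hence
$$M_w=\sum_i\alpha_i\min\{M^i_w,\ 1/Q(w)\}$$
is a test: the truncation makes the series converge locally uniformly, and it is inactive when $g$ is $Q$-optimal. At such pairs, $\ln M^i_n\le\ln M_n+\ln(1/\alpha_i)$.

Theorem 3 therefore gives a single belief for which (2) holds for every $M^i$, with $1+\varepsilon+\ln(1/\alpha_i)$ on the right. Consequently one prior yields the bounds of Theorems 5(2), 9, 13(1) and 16(1) simultaneously for countably many rival beliefs, decision problems and rival strategies. The constants $1+\varepsilon$ increase by $\ln(1/\alpha_i)$, and each $\psi_n$ is replaced by an asymptotically equivalent sequence.
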